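# The Bethe Formula for Quantum Spin Systems on Graph Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a classical graphical model, the best fixed point of belief propagation (BP) has an exact meaning: its Bethe value is the growth rate of the average partition function of the covers of the graph. The proof counts configurations and breaks down when the interactions do not commute. We prove the same identity for every quantum Hamiltonian with pairwise interactions, at every temperature and with no restriction on signs. Messages are equilibrium states on branches of the universal cover, and the Bethe value is given by the primal function, a linear combination of local log-partition functions. The growth rate exists and equals the largest stationary value of this function. If that value is attained at a fixed point made of pure phases, it is also the free energy of a typical cover, such as a random regular graph. The main step builds a cover by a quantum measurement.

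## 1 Introduction

The fixed points of classical belief propagation (BP) have two variational descriptions. They are the stationary points of the Bethe free energy, which is built from local entropies (Yedidia et al., 2005). They are also the stationary points of a *primal* function $\tilde F$, which is built from local log-partition functions (Werner, 2010). Werner suggested that the second description could replace the first in generalizations of BP. He also pointed out its difficulty: the stationary points are saddles, so $\tilde F$ is not itself a bound on anything.

Classically, the entropies supply the missing meaning. If $Z_M$ is the partition function of a uniformly random $M$-fold cover of the graph, counting configurations by their empirical marginals gives

$$\lim_{M\to\infty}\frac1M\log \mathbb E Z_M=\text{the largest stationary value of }\tilde F. \qquad (1)$$

This is the theorem of (Vontobel, 2013); see also (Bowen, 2010; Mori, 2011).

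For quantum spin systems this route is closed. Gibbs states need not be Markov, so the Bethe combination of von Neumann entropies is inexact even on trees (cf. Leifer & Poulin, 2008). The quantum cavity method (Laumann et al., 2008; Krzakala et al., 2008) runs BP on imaginary-time trajectories instead. When their weights are nonnegative, this is a classical model with an infinite alphabet. For a general Hamiltonian the weights are complex, and there is no evident reason why the largest stationary value should survive the cancellations.

The related rigorous results that we know concern other settings. They include mean-field models (Gamarnik et al., 2026; Schmidhuber & Zlokapa, 2026) and tensor networks with convergent loop corrections (Midha et al., 2026), surveyed in (Tindall et al., 2026). The closest is (Huang & Vontobel, 2025), which proves a graph-cover formula for double-edge factor graphs under an additional condition on the local functions.

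We prove (1) for all quantum Hamiltonians with pairwise interactions, at all temperatures. We also give a dual formula in terms of finite-dimensional entropies, and a condition under which (1) holds for typical covers.

The upper bound adapts the cavity scheme of (Aizenman et al., 2003; Coja-Oghlan & Perkins, 2019). The lower bound is the main step. It must produce, from an arbitrary fixed point, states on finite covers with the right marginals and the right entropy. Classically one samples the neighborhoods of the vertices and then matches half-edges that agree. We replace this matching by a weak measurement whose outcome is the cover. The information that the outcome reveals about the spins is then bounded by local entropies of their purification.

The result is an identity, and we make no claim about the convergence or cost of BP iterations.

## 2 Equilibrium states

This section collects the facts about entropy and infinite quantum systems that we need. General references are (Ohya & Petz, 1993; Bratteli & Robinson, 1997).

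### 2.1 Entropy

We write $S(A)$, $S(A|B)$, $I(A:B)$ and $D(\cdot\|\cdot)$ for entropy, conditional entropy, mutual information and relative entropy. The function $S(A|B)$ is concave in the state, does not increase when $B$ is enlarged, and is at most $\log\dim A$ in absolute value. For positive matrices of any trace, let

$$\hat D(\sigma'\|\sigma)=\operatorname{tr}\sigma'(\log\sigma'-\log\sigma)-\operatorname{tr}\sigma'+\operatorname{tr}\sigma .$$

This function is homogeneous and subadditive, and it does not increase under channels.

**Lemma 1.** *Let $\varrho_g$ be finitely many positive matrices on spaces $X_g\otimes Y$, and let $A\ge0$ act on $Y$. Put $\sigma_g=\operatorname{tr}_Y\varrho_g$, $\sigma_g'=\operatorname{tr}_Y(A\varrho_g)$ and $\tau=\sum_g\operatorname{tr}_{X_g}\varrho_g$. Then*

$$\sum_g\hat D(\sigma'_g\|\sigma_g)\le\hat D(\tau^{1/2}A\tau^{1/2}\|\tau)\le\|A-1\|^2\operatorname{tr}\tau .$$

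*Proof.* The matrix $\bigoplus_g\varrho_g$ extends $\tau$, so it arises from the canonical purification of $\tau$ by a channel on the purifying system. This channel maps the transposes of $\tau$ and $\tau^{1/2}A\tau^{1/2}$ to $\bigoplus\sigma_g$ and $\bigoplus\sigma'_g$, which gives the first inequality. For the second, decompose $A$ spectrally and use subadditivity and $\lambda\log\lambda-\lambda+1\le(\lambda-1)^2$. ∎

In infinite dimensions we use two more facts.

- *Martingale convergence.* Relative entropies of normal positive functionals on increasing subalgebras converge to the relative entropy on the von Neumann algebra that they generate.
- *Uniform continuity.* Let $p$ be a density matrix on a space $P$ with eigenvalues $p(k)=O(k^{-2})$. On the states of $P\otimes Y$ whose marginal on $P$ is at most $2p$, the function $S(P|Y)$ is uniformly continuous in trace norm, with a modulus independent of $Y$. This is the energy-constrained bound of (Winter, 2016), applied with energy levels $\sqrt k$.

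### 2.2 KMS states

Put a spin $\mathbb C^q$ at each vertex of a countable graph of bounded degree. An *interaction* $\theta$ assigns uniformly bounded Hermitian matrices to the vertices and edges. The sign and the inverse temperature are absorbed in $\theta$, so on a finite graph the Gibbs state is proportional to $e^\theta$.

On an infinite graph, its role is played by the *KMS states*. These are the states $\varphi$ of the quasi-local algebra with $\varphi(x\,\alpha_{-i}(y))=\varphi(yx)$ for all analytic $y$, where $\alpha_t$ is the dynamics $y\mapsto e^{it\theta}ye^{-it\theta}$. They form a nonempty, weak-\* compact convex set, whose extreme points are the *pure phases*. On a disjoint union of graphs, products and marginals of KMS states are KMS.

In the GNS representation $(\mathcal H,\Omega)$ of a KMS state, $\Omega$ is cyclic and separating for the generated von Neumann algebra $\mathfrak M$. Let $\Delta$ and $J$ be the modular operator and conjugation, so that $J\Delta^{1/2}x\Omega=x^*\Omega$ and $J\mathfrak MJ=\mathfrak M'$. The state is a pure phase exactly when $\mathfrak M$ is a factor.

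### 2.3 Perturbations

Let $\varphi$ be a positive multiple of a KMS state and $h$ a local Hermitian matrix. The analogue of passing from $e^\theta$ to $e^{\theta+h}$ is $\varphi^h=\langle\Omega^h,\cdot\,\Omega^h\rangle$, where

$$\Omega^h=\sum_{n\ge0}\int_{t_j\ge0,\ \sum t_j\le1/2}\Delta^{t_n}h\cdots\Delta^{t_1}h\,\Omega\;dt . \qquad (2)$$

On this domain of integration, all $x_j\in\mathfrak M$ satisfy

$$\|\Delta^{t_n}x_n\cdots\Delta^{t_1}x_1\Omega\|\le\|\Omega\|\prod_j\|x_j\| . \qquad (3)$$

The vector $\Omega^h$ is cyclic and separating, has the same conjugation $J$, and is fixed by $J$. The functional $\varphi^h$ is KMS for $\theta+h$. Moreover, $(\Omega^h)^k=\Omega^{h+k}$ and $(\Omega\otimes\Omega')^{h\otimes1}=\Omega^h\otimes\Omega'$. The state $\omega=\varphi^h/\varphi^h(1)$ satisfies

$$D(\omega\|\varphi)=\omega(h)-\log\varphi^h(1). \qquad (4)$$

These facts are in (Araki, 1973; Dereziński et al., 2003).

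By (Hastings, 2007; Ejima & Ogata, 2019), we also have

$$\varphi^h(x)=\varphi(\eta^*x\eta). \qquad (5)$$

Here $\eta$ is the ordered exponential over $s\in[0,1]$ of $\int f(t)\alpha_t^{\theta+sh}(h)\,dt$, for a universal integrable function $f$. It is quasi-local and does not depend on $\varphi$. Hence $\varphi\mapsto\varphi^h$ is linear and weak-\* continuous.

By the Lieb–Robinson bound (Nachtergaele & Sims, 2006), both the dynamics and $\eta$ are approximated in norm using only nearby interaction terms, uniformly over the rest of the graph. Thus *perturbation commutes with local limits*. Suppose that random finite systems agree with an infinite system on ever larger regions, with probability tending to one, and that their expected Gibbs states converge there to $\varphi$. Then $\varphi$ is KMS, and the expectation of $\operatorname{tr}(e^{\theta+h}x)/\operatorname{tr}e^\theta$ tends to $\varphi^h(x)$ for each local $x$.

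## 3 Gibbs states on covers

Let $G=(V,E)$ be a finite connected graph with at least one edge. Loops and parallel edges are allowed, and each edge has a reference orientation. The model is given by arbitrary Hermitian matrices $\theta_v$ on $\mathbb C^q$ and $\theta_e$ on $\mathbb C^q\otimes\mathbb C^q$.

An *$M$-cover* is a family $\pi=(\pi_e)_{e\in E}$ of permutations of $\{1,\dots,M\}$. Its sites are the pairs $(v,i)$. For each edge $e$ from $u$ to $v$, it joins $(u,i)$ to $(v,\pi_e(i))$. Let $\theta(\pi)$ be the sum of the copies of $\theta_v$ and $\theta_e$ on this graph, omitting edges that join a site to itself. Put

$$Z_M(\pi)=\operatorname{tr}\exp\theta(\pi).$$

The symbols $\mathbb P$ and $\mathbb E$ refer to the uniform law of $\pi$. One vertex with $d$ loops gives the permutation model of a random $2d$-regular graph. Two vertices with $d$ parallel edges give a random bipartite $d$-regular graph.

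Each edge $e$ has two directions, or *darts*, $a$ and $\bar a$. We write $a\to v$ if $a$ points to $v$, and $\theta_a$ for the interaction on its edge.

Let $T$ be the universal cover of $G$, with the lifted interaction. Deleting a lift of $e$ splits $T$ into two *branches*. The branch $T_a$ is rooted at the tail of $a$, and $T_{\bar a}$ at its head. Up to a canonical isomorphism they do not depend on the lift. If $a\to v$, then $T_{\bar a}$ consists of its root $v$ and the branches $T_b$ with $b\to v$, $b\ne a$.

## 4 Belief propagation

A *message* $\varphi_a$ is a KMS state on $T_a$. For a family $\varphi=(\varphi_a)$ of messages, define the local partition functions

$$Z_v(\varphi)=\Big(\operatorname{tr}\otimes\bigotimes_{a\to v}\varphi_a\Big)^{\theta_v+\sum_{a\to v}\theta_a}(1),\qquad Z_e(\varphi_a,\varphi_{\bar a})=(\varphi_a\otimes\varphi_{\bar a})^{\theta_e}(1),$$

where $\operatorname{tr}$ is the unnormalized trace on the spin $v$. The *primal function* is

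$$\tilde F(\varphi)=\sum_{v\in V}\log Z_v-\sum_{e\in E}\log Z_e . \qquad (6)$$

It is continuous on the compact convex set of all families of messages. We use stars and edges as regions, as is usual in the cavity method. For diagonal $\theta$, only the root marginals of the messages matter, and at fixed points (6) agrees with the function of (Werner, 2010).

After relating stationary points to fixed points in §4.1, we prove (1) in three steps.

- In §4.2 we bound the growth rate from above by the value of $\tilde F$ at some fixed point.
- In §4.3 we bound it from below by an entropy expression, for any consistent family of finite-dimensional local states.
- In §4.4 we show that these lower bounds approach the value of $\tilde F$ at every fixed point.

The main result follows in §4.5.

### 4.1 Fixed points and stationary points

For $a\to v$, the BP update is

$$\mathrm{BP}(\varphi)_{\bar a}=\frac1{z_{\bar a}}\Big(\operatorname{tr}\otimes\bigotimes_{b\to v,\,b\ne a}\varphi_b\Big)^{\theta_v+\sum_{b\to v,\,b\ne a}\theta_b},$$

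where $z_{\bar a}$ normalizes the result to a state. A *fixed point* is a family with $\mathrm{BP}(\varphi)=\varphi$. Since perturbations compose,

$$Z_v(\varphi)=z_{\bar a}\,Z_e\big(\varphi_a,\mathrm{BP}(\varphi)_{\bar a}\big), \qquad (7)$$

and neither $z_{\bar a}$ nor $\mathrm{BP}(\varphi)_{\bar a}$ depends on $\varphi_a$.

Call $\varphi$ *stationary* if the derivative of $\tilde F$ vanishes in the direction of every other family of messages. The following is the counterpart of (Werner, 2010, Theorem 2).

**Theorem 1.** *Every fixed point is stationary. For every stationary point there is a fixed point with the same value of $\tilde F$.*

*Proof.* Call two messages on $T_a$ equivalent if the functions $Z_e(\varphi_a,\cdot)$ that they define are proportional. By (7), as a function of $\varphi_a$ alone,

$$\tilde F=\log Z_e\big(\varphi_a,\mathrm{BP}(\varphi)_{\bar a}\big)-\log Z_e(\varphi_a,\varphi_{\bar a})+\text{const}.$$

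Both partition functions are affine in $\varphi_a$. So $\varphi$ is stationary exactly when each $\mathrm{BP}(\varphi)_{\bar a}$ is equivalent to $\varphi_{\bar a}$. This proves the first statement.

Now let $\varphi$ be stationary. The families equivalent to it form a compact convex set. By (7), replacing a message by an equivalent one multiplies $Z_v$ and $Z_e$ by the same constant, whatever their other arguments are. Hence $\tilde F$ is constant on this set, and BP maps the set into itself. The Schauder–Tychonoff theorem gives a fixed point in it. ∎

### 4.2 The primal bound

**Theorem 2.** *There is a fixed point $\varphi$ with $\limsup_M M^{-1}\log\mathbb EZ_M\le\tilde F(\varphi)$.*

*Proof.* It suffices to bound the upper limit of $\mathbb EZ_{M+1}/\mathbb EZ_M$, and we work along a subsequence that attains it.

First we take a local limit. Draw $\pi$ with probability proportional to $Z_M(\pi)$. Composing $\pi_e$ with a transposition changes $\log Z_M$ by at most $4\|\theta_e\|$. Therefore, given boundedly many values of the permutations, any further prescribed value has conditional probability $O(1/M)$. The expected number of cycles of each fixed length is thus bounded.

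Fix a vertex of $T$. Each site over the same vertex of $G$ determines a covering map from $T$ into the cover. Choose $k$ such sites independently and uniformly. With probability tending to one, the $k$ maps embed any fixed ball disjointly, so we can pull back the Gibbs state.

Along a further subsequence, the expected pullbacks converge for every $k$ to a KMS state $\omega^{(k)}$ on $k$ copies of $T$. These states are consistent, symmetric in the copies, and invariant under deck transformations of each copy separately. By the de Finetti theorem of (Størmer, 1969),

$$\omega^{(k)}=\int\omega^{\otimes k}\,d\nu(\omega)$$

for a probability measure $\nu$ on the states on $T$.

Suppose an operator $x$ on $j$ copies satisfies $\omega^{(2j)}(x\otimes y)=0$ for all $y$. Taking $y=x^*$ shows that $\omega^{\otimes j}(x)=0$ for almost every $\omega$. Applied to countably many $x$, this shows that almost every $\omega$ is KMS and invariant under deck transformations.

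Next we show that almost every $\omega$ comes from a fixed point. Fix a lift of $e$, and remove its interaction in the first two copies. By §2.3, the functional

$$\int\omega^{-\theta_e}\otimes\omega^{-\theta_e}\otimes\omega^{\otimes(k-2)}\,d\nu \qquad (8)$$

is the limit of $\mathbb E\operatorname{tr}(e^{\theta^\circ}\,\cdot\,)/\mathbb EZ_M$. Here $\theta^\circ$ is the interaction of a uniform cover with the two chosen edges deleted. Exchanging the heads of these edges preserves the uniform law and leaves $\theta^\circ$ unchanged. So (8) is invariant under exchanging the first two copies of $T_{\bar a}$.

By (5) and the preceding observation, $\omega^{-\theta_e}\otimes\omega^{-\theta_e}$ has the same invariance for almost every $\omega$. Evaluating it on $(x\otimes y)\otimes(1\otimes1)$ shows that $\omega^{-\theta_e}$ is a product. Thus

$$\omega^{-\theta_e}=\varphi_a\otimes\varphi_{\bar a}/Z_e \qquad (9)$$

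for some messages $\varphi_a,\varphi_{\bar a}$. The constant is found by restoring $\theta_e$. The messages do not depend on the lift, because $\omega$ is invariant.

Now remove $\theta_v$ and all $\theta_a$, $a\to v$, at one vertex of $T$. By (9), each $\varphi_a$ with $a\to v$ splits off as a tensor factor. The remaining factor is KMS on a free spin, hence a multiple of the trace. Restoring all terms but one and comparing with (9) gives $\varphi=\mathrm{BP}(\varphi)$.

Finally we compute the ratio. A uniform $(M+1)$-cover is obtained from a uniform $M$-cover by adding one site over each vertex. For each $e$, with probability $M/(M+1)$ we cut a uniform edge over $e$ and attach its ends to the new sites. Otherwise we join the new sites directly. The ratio of the two partition functions is bounded, so the second case is negligible. The first case is a local perturbation of $|E|$ copies of $T$ and $|V|$ free spins. By §2.3 and (9),

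$$\frac{\mathbb EZ_{M+1}}{\mathbb EZ_M}\longrightarrow\int\frac{\prod_vZ_v}{\prod_eZ_e}\,d\nu=\int e^{\tilde F(\varphi)}\,d\nu .$$

Some fixed point attains at least this average. ∎

### 4.3 The dual bound

We now describe the objects that replace locally consistent beliefs. A *network* consists of the following data.

- For each edge $e$, a finite diagonal density matrix $p_e$ with positive entries. Each of the two darts $a$ of $e$ carries a copy $P_a$ of its space. We call $P_a$ a *port* and place it at the head of $a$.
- For each vertex $v$, a density matrix $\rho_v$ on $\mathbb C^q\otimes\mathbb C^q\otimes\bigotimes_{a\to v}P_a$ whose marginal on each $P_a$ is $p_e$. The first factor is the spin and the second is its *mirror*.

This is a mixed-state form of the Vidal gauge of a tensor network (Tindall & Fishman, 2023). Opposite ports are contracted by the row vector

$$K_e=\sum_kp_e(k)^{-1/2}\langle k,k|,\qquad\text{which satisfies}\qquad \operatorname{tr}_{P_{\bar a}}\big[K_e^*K_e(1\otimes p_e)\big]=1 . \qquad (10)$$

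For a finite subtree $C$ of $T$, let $\rho_C$ be $\bigotimes_{v\in C}\rho_v$ conjugated by the $K_e$ of its edges. By (10), attaching a new vertex $u$ at a port is a channel, $x\mapsto K_e(x\otimes\rho_u)K_e^*$. So the $\rho_C$ are mutually consistent states on the spins, mirrors and unused ports of $C$. Let $\mu$ be their one- and two-spin marginals, and write

$$\theta\mu=\sum_v\operatorname{tr}\theta_v\mu_v+\sum_e\operatorname{tr}\theta_e\mu_e.$$

Fix $r\ge1$. Let $L_a$ be the spins in the first $r$ levels of $T_a$, and $L'_a$ their mirrors. Let $L_v$ consist of the spin $v$ and all $L_a$ with $a\to v$. For $Y_a=L'_a$ or $Y_a=L_aL'_a$, put

$$\gamma_e(Y)=S(Y_aP_{\bar a})+S(Y_{\bar a}P_a)-S(Y_aY_{\bar a}).$$

The first two terms refer to the two branches before $e$ is contracted, and the third to the state after. Define

$$\tilde H_r=\sum_vS(L_v)-\sum_eS(L_aL_{\bar a}),$$

$$d_r=\sum_e\big[\gamma_e(L')-I(L_a:L_{\bar a})\big],\qquad k_r=\sum_e\gamma_e(LL').$$

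Thus $\tilde H_r$ is the Bethe entropy with regions of radius $r$, and $d_r$ is a correction to it.

**Theorem 3.** *Fix a network, an interaction $\theta$, a radius $r$ and $\varepsilon>0$. For all large $M$ there are a law $\mathbb Q$ on $M$-covers and states $\sigma_\pi$ of their spins such that*

$$\mathbb E_{\mathbb Q}\operatorname{tr}\sigma_\pi\theta(\pi)\ge M(\theta\mu-\varepsilon), \qquad (11\mathrm a)$$

$$\mathbb E_{\mathbb Q}S(\sigma_\pi)-D(\mathbb Q\|\mathbb P)\ge M(\tilde H_r-d_r-\varepsilon), \qquad (11\mathrm b)$$

$$D(\mathbb Q\|\mathbb P)\le M(k_r+\varepsilon). \qquad (11\mathrm c)$$

*Proof.* We define a measurement, find its local statistics, and then follow the entropy along it.

*The measurement.* Fix a rate $\Lambda\ge1$ and an integer time $t_1$, and let $\delta=M^{-3}$. Prepare $\rho_v$ independently at every site $(v,i)$. Each port is *dormant*, *active* or *fused*, and at first all are dormant. At times $\delta,2\delta,\dots,t_1$, perform the measurement with these outcomes:

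- A given dormant port becomes active. The Kraus operator is $\sqrt\delta$.
- Two given active ports $i,j$ over opposite darts are fused into an edge. The Kraus operator is $\sqrt{\delta\Lambda/M}\,K_{ij}$, where $K_{ij}$ is $K_e$ on these ports.
- Nothing happens. The Kraus operator is $\sqrt{1-\delta R}$, where $R$ is the number of dormant ports plus $(\Lambda/M)\sum K_{ij}^*K_{ij}$.

Note that $\|R\|=O(M)$. As in port-based teleportation (Ishizaka & Hiroshima, 2008), the outcome names the ports that were connected.

For a history $g$ of outcomes, let $\varrho_g$ be the unnormalized state and $\mathbb Q(g)$ its trace. Let $\mathbb P(g)$ be the probability of $g$ in the classical process in which every $K_{ij}^*K_{ij}$ is replaced by $1$.

*Local statistics.* A *pattern* $C$ is a finite disjoint union of finite subtrees of $T$, with some unused ports marked as active or dormant. Let $\rho_C$ be the product of the states of its components. A *placement* maps its vertices injectively to sites over the same vertices of $G$. A history *realizes* the placement if all edges of $C$ have been fused and all marks are correct.

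For an operator $B$ on the spins, mirrors and marked ports of $C$, put

$$n_t(C,B)=M^{-\#\text{components}}\sum_{\text{placements}}\ \sum_{g\text{ realizing}}\operatorname{tr}\varrho_gB,$$

where $g$ runs over the histories up to time $t$. A realized component is determined by the image of one vertex, so $|n_t(C,B)|\le\|B\|$. We claim that, uniformly for $t\le t_1$,

$$n_t(C,B)\longrightarrow x^{\#\text{edges}}\,y^{\#\text{active}}\,z^{\#\text{dormant}}\operatorname{tr}\rho_CB, \qquad (12)$$

where

$$\dot x=\Lambda y^2,\qquad\dot y=z-\Lambda y^2,\qquad\dot z=-z,\qquad (x,y,z)(0)=(0,0,1). \qquad (13)$$

To see this, expand $\sqrt{1-\delta R}$ to first order, with error $O(\delta^2M^2)=O(\delta/M)$. If an event involves no marked port and creates no edge of $C$, its contribution cancels against its part of $R$. Hence one step changes $n_t(C,B)$ by $\delta$ times the sum of the following terms, up to $O(\delta/M)$:

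1. For each dormant mark, $-n_t(C,B)$.
2. For each active mark, $n_t(C',B)$, where $C'$ has this mark changed to dormant.
3. For each edge, $\Lambda n_t(C',K^*BK)$, where $C'$ has this edge cut and both of its ports marked active.
4. For each active mark, $-\frac\Lambda2n_t(C',K^*KB+BK^*K)$. Here $C'$ has a new isolated vertex with an active port opposite to the marked one, and $K$ acts on these two ports. Partners inside the placement contribute only to the error.

So the functions $n_t$ have uniformly convergent subsequences, and each limit solves this linear system of differential equations. The right side of (12) solves it too, with the same initial values. For term 3 this is the definition of $\rho_C$, and for term 4 it is (10).

Uniqueness follows by the usual argument for mean-field hierarchies (Spohn, 1980). Let $u_m(t)\le2$ be the supremum of the difference of the two solutions, over $\|B\|\le1$ and patterns with at most $m$ edges and marks in total. If the solutions agree at $t_0$, then $u_m(t)\le cm\int_{t_0}^tu_{m+1}$ for a constant $c$. Iterating $j$ times gives

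$$u_m(t)\le2\binom{m+j-1}{j}\big(c(t-t_0)\big)^j .$$

This tends to zero when $c(t-t_0)<1$. Repeating on successive intervals proves (12).

From (13) we have $x+y+z=1$ and $0\le y\le\Lambda^{-1/2}$. Also $y\to0$ as $t\to\infty$, since $y$ is Lipschitz and square integrable. Hence $x\to1$.

*Entropy.* For bookkeeping only, expand each dormant port over $a$ into *virtual* spins and mirrors $L_aL'_a$, using the attaching channels. This commutes with all operations on active ports. Let $\sigma_g$ be the resulting unnormalized state of all spins, real and virtual. We follow

$$X=\sum_g\operatorname{tr}\sigma_g\big(\log\sigma_g-\log\mathbb P(g)\big),$$

which is the relative entropy of the history minus the expected entropy of the spins. Initially $X=-M\sum_vS(L_v)$.

Split a step into two parts. First we record the outcome. Then, if a port was activated, we discard its virtual spins. Let outcome $o$ have probability $w_o$ in the classical process, and let $\sigma_{g,o}$ be the state of the spins once it is recorded. Since $\sum_o\sigma_{g,o}=\sigma_g$, recording increases $X$ by exactly

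$$\sum_{g,o}\hat D(\sigma_{g,o}\|w_o\sigma_g). \qquad (14)$$

Activations contribute zero to (14). The idle outcome contributes $O(\delta^2M^2)$ by Lemma 1, which is $o(1)$ over all steps. It remains to bound the cost of discarding and of fusions.

Given a port over $a$, try to trace out the tree $L_{\bar a}$ from its site. Cross each fused port to the neighboring site, and at each dormant port continue into the virtual spins. Call the given port *clean* if this never needs to cross an active port and never returns to a site. Call a pair of ports clean if both are clean and the sites they visit are disjoint.

Clean ports are enumerated by mutually exclusive patterns, one for each choice of the real part of $L_{\bar a}$. Apart from the factor for the given port, their weights in (12) sum to $1-O(y)$, because $x+y+z=1$. For each such pattern, the limit state in (12), after expansion, is the state of the network. The same holds for clean pairs, with a product of two such states. From here on, the constants in $O(\cdot)$ do not depend on $\Lambda$ or $t_1$.

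Discarding $L_a$ increases $X$ by its entropy conditional on all other spins. For a clean port this is at most its entropy conditional on $L_{\bar a}$, and for any port it is $O(1)$. By concavity and (12), the ports over $a$ increase $X$ at a rate of at most

$$Mz\big[S(L_a|L_{\bar a})+O(y)\big]+o(M). \qquad (15)$$

For fusions over $e$, apply Lemma 1 to the family of all histories and clean active pairs. Take $A=K_e^*K_e$, and let $Y$ consist of the two ports and the mirrors $L'_a,L'_{\bar a}$ that were traced out. These systems are disjoint from the spins. By (12),

$$M^{-2}\tau\longrightarrow y^2(1-O(y))\;\tau_a\otimes\tau_{\bar a},$$

where $\tau_a$ is the network state of $L'_aP_{\bar a}$. The bound of the lemma is

$$\hat D(\tau^{1/2}A\tau^{1/2}\|\tau)=-S(K_e\tau K_e^*)-\operatorname{tr}(A\tau\log\tau)-\operatorname{tr}A\tau+\operatorname{tr}\tau,$$

which is continuous and homogeneous in $\tau$. At $\tau=\tau_a\otimes\tau_{\bar a}$, identity (10) gives $\operatorname{tr}A\tau=1$ and $-\operatorname{tr}(A\tau\log\tau)=S(\tau_a)+S(\tau_{\bar a})$. So its value there is $\gamma_e(L')$.

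The pairs that are not clean have total weight $O(M^2y^3)+o(M^2)$, and the second inequality of Lemma 1 applies to them. Multiplying by $\Lambda/M$, we find that fusions over $e$ increase $X$ at a rate of at most

$$M\Lambda y^2\big[\gamma_e(L')+O(y)\big]+o(M). \qquad (16)$$

*The cover.* At time $t_1$, discard the remaining virtual spins and match the unfused ports uniformly at random. Let $\mathbb Q$ be the law of the resulting cover $\pi$, and $\sigma_\pi$ the conditional state of the real spins. In the classical process $\pi$ is uniform, by symmetry among the ports over each dart. Forgetting the rest of the history does not increase $X$.

Integrate (15) and (16), using $\int z=1-z(t_1)$, $\int\Lambda y^2=x(t_1)$ and

$$S(L_a|L_{\bar a})+S(L_{\bar a}|L_a)=S(L_aL_{\bar a})-I(L_a:L_{\bar a}).$$

The result is

$$\frac{D(\mathbb Q\|\mathbb P)-\mathbb E_{\mathbb Q}S(\sigma_\pi)}M\le-\tilde H_r+d_r+O\big(\Lambda^{-1/2}+1-x(t_1)\big)+o(1).$$

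Choosing first $\Lambda$ and then $t_1$ large gives (11b). Inequality (11a) follows from (12) for single vertices and single edges, since the final matching supplies only a fraction $1-x(t_1)+o(1)$ of the edges.

For (11c), repeat the entropy argument with the number $\mathbb Q(g)$ in place of $\sigma_g$. Nothing is discarded, and $Y$ may now include the spins as well as the mirrors. Thus only (16) remains, with $\gamma_e(LL')$ in place of $\gamma_e(L')$. ∎

### 4.4 Relation of the two bounds

The *beliefs* of a fixed point are the one- and two-spin marginals of the state $\omega=(\varphi_a\otimes\varphi_{\bar a})^{\theta_e}/Z_e$ on $T$. By the fixed point equations, $\omega$ does not depend on the edge at which $T$ is cut. It is also the normalization of the functional that defines $Z_v$.

**Theorem 4.** *Let $\varphi$ be a fixed point with beliefs $\mu$, and let $\varepsilon>0$. There are a radius $r$ and a network with marginals within $\varepsilon$ of $\mu$ such that*

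$$\tilde H_r-d_r\ge\tilde F(\varphi)-\theta\mu-\varepsilon .$$

*If all messages are pure phases, we can also require $k_r\le\varepsilon$.*

*Proof.* We build a network with possibly infinite-dimensional ports, compute its entropies as $r\to\infty$, and then truncate it.

*The network.* Let $(\mathcal H_a,\Omega_a)$ be the GNS representation of $\varphi_a$. Represent the trace of a spin by $\Omega_0=\sum_k|k,k\rangle$ on the spin and its mirror. Define the unit vectors

$$\chi_e=Z_e^{-1/2}(\Omega_a\otimes\Omega_{\bar a})^{\theta_e},\qquad\psi_v=Z_v^{-1/2}\Big(\Omega_0\otimes\bigotimes_{a\to v}\Omega_a\Big)^{\theta_v+\sum_{a\to v}\theta_a}.$$

Let $a\to v$. By the fixed point equation and the uniqueness of the GNS representation, there is an intertwining unitary

$$U_{\bar a}:\mathcal H_{\bar a}\to\mathbb C^q\otimes\mathbb C^q\otimes\bigotimes_{b\to v,\,b\ne a}\mathcal H_b$$

that sends $\Omega_{\bar a}$ to the normalized perturbed vector of $\mathrm{BP}(\varphi)_{\bar a}$. Since perturbations compose, $(1\otimes U_{\bar a})\chi_e=\psi_v$.

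Take the Schmidt decomposition $\chi_e=\sum_kp_e(k)^{1/2}|k,k\rangle$ with decreasing positive coefficients. Let $P_a\subseteq\mathcal H_a$ be the span of the Schmidt vectors. Then $\psi_v$ has marginal $p_e$ on $P_a$, so the $\psi_v$ form a network. Its attaching channel at $P_a$ is the restriction of $U_a$, and its state on the spins is $\omega$.

Iterating the unitaries identifies $L_a$ and $L'_a$ with tensor factors of $\mathcal H_a$. Perturbation preserves modular conjugations, and the conjugation of $\Omega_0$ exchanges the spin and its mirror. By induction, $J_a$ exchanges the algebras of $L_a$ and $L'_a$.

The Schmidt coefficients decay quickly. Write $\theta_e=\sum_jx_j\otimes y_j$ and $c=\sum_j\|x_j\|\|y_j\|$. The modular operator of $\Omega_a\otimes\Omega_{\bar a}$ is $\Delta_a\otimes\Delta_{\bar a}$. Hence the $n$th integrand in (2) is a sum of product vectors, and by (3) their norms sum to at most $c^n$. The sum of the Schmidt coefficients is the nuclear norm, so

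$$\sum_kp_e(k)^{1/2}\le Z_e^{-1/2}e^{c/2}.$$

Thus $p_e(k)=O(k^{-2})$. In particular $S(p_e)$ is finite, and the uniform continuity of §2.1 applies.

*The limit of $\tilde H_r$.* Let $D_v^r$ be the relative entropy of $\omega$ with respect to $\operatorname{tr}\otimes\bigotimes_{a\to v}\varphi_a$ on $L_v$. Let $D_e^r$ be its relative entropy with respect to $\varphi_a\otimes\varphi_{\bar a}$ on $L_aL_{\bar a}$. The logarithm of each restricted message occurs once in a vertex term and once in an edge term. Therefore $\tilde H_r=\sum_eD^r_e-\sum_vD^r_v$. By martingale convergence and (4),

$$\tilde H_r\longrightarrow\sum_e\big[\omega(\theta_e)-\log Z_e\big]-\sum_v\Big[\omega\Big(\theta_v+\sum_{a\to v}\theta_a\Big)-\log Z_v\Big]=\tilde F(\varphi)-\theta\mu .$$

*The limit of $d_r$.* The conjugation $J_a\otimes J_{\bar a}$ fixes $\chi_e$. So $I(L'_a:L'_{\bar a})=I(L_a:L_{\bar a})$ and $S(P_{\bar a}|L'_a)=S(P_{\bar a}|L_a)$. It follows that

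$$d_r=\frac12\sum_a\big[S(P_{\bar a}|L_a)+S(P_{\bar a}|L'_a)\big]. \qquad (17)$$

Each bracket would vanish if $P_{\bar a}L_aL'_a$ were in a pure state. We show that its two marginals are close to those of a pure state, using the convergence of canonical purifications (cf. Woronowicz, 1973).

Fix $a$ and drop the subscripts. Let $\varphi_r$ be the density matrix of the message on $L$; it is invertible. Regard the Hilbert–Schmidt operators on $L$ as a space $L\otimes\tilde L$, with the two factors acted on by left and right multiplication. Define isometries from this space to $\mathcal H$ by

$$W_r(x\varphi_r^{1/2})=x\Omega,\qquad W'_r(\varphi_r^{1/2}x^*)=Jx\Omega .$$

The first intertwines the two copies of $L$. The second intertwines $\tilde L$ with $L'$.

By Kaplansky's density theorem, the vectors $y\Omega$ with local $y$ form a core for $\Delta^{1/2}$. The spectral theorem therefore gives, for local $x$,

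$$\langle x\Omega,\Delta^{1/2}x\Omega\rangle=\frac1\pi\int_0^\infty\inf_{y\text{ local}}\Big[\varphi\big((x-y)^*(x-y)\big)+\frac{\varphi(yy^*)}t\Big]\frac{dt}{\sqrt t}.$$

Indeed, the infimum equals $\langle x\Omega,\Delta(t+\Delta)^{-1}x\Omega\rangle$. The same formula with $y$ restricted to $L$ gives $\operatorname{tr}(\varphi_r^{1/2}x^*\varphi_r^{1/2}x)$. By dominated convergence, this trace tends to the left side as $r\to\infty$. Polarization and $\Delta^{1/2}y^*\Omega=Jy\Omega$ yield

$$\langle x\varphi_r^{1/2},\varphi_r^{1/2}y^*\rangle\longrightarrow\langle x\Omega,Jy\Omega\rangle$$

for all local $x,y$. This says that the contractions $W_rW_r'^*$ tend weakly to the identity.

Consequently $\langle W_r^*\chi,W_r'^*\chi\rangle\to1$, where the maps act trivially on $P$. Let $\xi_r$ be $W_r^*\chi$ normalized. Then $W_r\xi_r\to\chi$ and $W'_r\xi_r\to\chi$. So the marginals of $\chi$ on $PL$ and $PL'$ differ by $o(1)$ in trace norm from those of $\xi_r$ on $PL$ and $P\tilde L$.

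The state $\xi_r$ is pure, so it has $S(P|L)+S(P|\tilde L)=0$. Its marginal on $P$ is at most $2p_e$ for large $r$. Uniform continuity and (17) now give $d_r\to0$.

*The limit of $k_r$.* Suppose the messages are pure phases. Then $\mathfrak M_a$ is a factor, so the algebras of $Y_a=L_aL'_a$ together generate all bounded operators on $\mathcal H_a$. By martingale convergence, $I(P_{\bar a}:Y_a)\to2S(p_e)$, that is, $S(P_{\bar a}|Y_a)\to-S(p_e)$. Since

$$\gamma_e(Y)=S(P_{\bar a}|Y_a)+S(P_a|Y_{\bar a})+I(Y_a:Y_{\bar a})$$

and the last term is at most $2S(p_e)$, we obtain $\limsup k_r\le0$.

*Truncation.* Fix a large $r$. Let $\Pi$ project a port onto its first $n$ basis vectors. Put $p'_e=\Pi p_e\Pi/\operatorname{tr}(\Pi p_e)$, and let $\psi'_v$ be $\psi_v$ with $\Pi$ applied at every port. Its marginal $m_a$ on $P_a$ satisfies $m_a\le\Pi p_e\Pi\le p'_e$. The difference $p'_e-m_a$ has trace $\epsilon_v=1-\|\psi'_v\|^2$ for every $a\to v$. Hence

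$$\rho'_v=|\psi'_v\rangle\langle\psi'_v|+\epsilon_v\,\frac{1}{q^2}\otimes\bigotimes_{a\to v}\frac{p'_e-m_a}{\epsilon_v}$$

defines a finite network with port marginals $p'_e$. The second term is omitted if $\epsilon_v=0$.

As $n\to\infty$, $\rho'_v$ converges to $|\psi_v\rangle\langle\psi_v|$ in trace norm. The attaching channels, preceded by $\Pi$, converge on each matrix unit $|k\rangle\langle l|$. They are completely positive and do not increase the trace, so they converge strongly, also when tensored with the identity. Thus every $\rho'_C$ converges in trace norm. Since $p'_e\le2p_e$ for large $n$, uniform continuity shows that $\tilde H_r$, $d_r$ and $k_r$ converge as well. ∎

### 4.5 The Bethe formula

**Theorem 5.** *For every graph $G$ and every interaction $\theta$, the limit $\Phi(\theta)=\lim_MM^{-1}\log\mathbb EZ_M$ exists, and*

$$\Phi(\theta)=\max_{\varphi\text{ stationary}}\tilde F(\varphi)=\max_{\varphi=\mathrm{BP}(\varphi)}\tilde F(\varphi)=\sup_{\text{networks},\ r}\big(\theta\mu+\tilde H_r-d_r\big). \qquad (18)$$

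*If $\varphi$ is a fixed point whose messages are pure phases, then*

$$\liminf_MM^{-1}\,\mathbb E\log Z_M\ge\tilde F(\varphi). \qquad (19)$$

*If such a fixed point attains the maximum in (18), then $M^{-1}\log Z_M\to\Phi(\theta)$ in probability.*

*Proof.* The Gibbs variational principle, applied to the cover and then to the spins, gives

$$\log\mathbb EZ_M\ge\mathbb E_{\mathbb Q}\big[\operatorname{tr}\sigma_\pi\theta(\pi)+S(\sigma_\pi)\big]-D(\mathbb Q\|\mathbb P).$$

So by Theorem 3, the lower limit of $M^{-1}\log\mathbb EZ_M$ is at least the supremum in (18). By Theorem 4, the supremum is at least $\tilde F(\varphi)$ for every fixed point. By Theorem 2, one of these values is at least the upper limit. Together with Theorem 1, this proves (18).

For pure phases, Theorems 3 and 4 give laws $\mathbb Q$ with $D(\mathbb Q\|\mathbb P)\le\varepsilon M$ and $\mathbb E_{\mathbb Q}\log Z_M\ge M(\tilde F(\varphi)-\varepsilon)$. A transposition changes $\log Z_M$ by a bounded amount. Azuma's inequality therefore gives, for a constant $c$ and all real $\lambda$,

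$$\mathbb E\exp\big[\lambda(\log Z_M-\mathbb E\log Z_M)\big]\le e^{c\lambda^2M}.$$

Hence $\mathbb E_{\mathbb Q}\log Z_M-\mathbb E\log Z_M\le M(\varepsilon/\lambda+c\lambda)$ for $\lambda>0$. Taking $\lambda=\sqrt\varepsilon$ and $\varepsilon\to0$ proves (19). The last statement follows from Jensen's inequality and the same concentration bound. ∎

Three consequences follow directly.

First, the best fixed point has the correct beliefs. Let $\mu$ be the beliefs of a maximizer in (18). Using the networks of Theorem 4 in the formula for another interaction $\theta'$ gives $\Phi(\theta')\ge\Phi(\theta)+(\theta'-\theta)\mu$. The convex function $\Phi$ is differentiable almost everywhere, and at such points $\mu=d\Phi/d\theta$. By convexity, this is the limit of the average Gibbs marginals on covers drawn with probability proportional to $Z_M$.

Second, the zero-temperature limit is a tensor network problem. By (11b), $\tilde H_r-d_r\le|V|\log q$ for every network. So (18) gives

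$$\lim_{\beta\to\infty}\Phi(\beta\theta)/\beta=\sup_{\text{networks}}\theta\mu .$$

Third, BP energies of tensor network states are variational on covers. A tensor network state with a positive definite BP fixed point can be put in the Vidal gauge (Tindall & Fishman, 2023). Absorbing the adjacent bond matrices into each site tensor gives a network with idle mirrors, and its $\mu$ is the BP estimate of the marginals. By (11a), the BP energy is attained, up to any $\varepsilon$ per site, by true states on finite covers. This needs no smallness of the loop corrections.

## 5 Conclusion

The largest stationary value of the primal function is the exact growth rate of the average partition function of graph covers, for all pairwise quantum Hamiltonians. The primal function keeps its classical form, with only the meaning of a message changed. The dual formula needs regions of growing radius, a purification and the correction $d_r$. This supports the suggestion of (Werner, 2010) that local log-partition functions are the simpler starting point for generalizing BP.

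Two questions remain. We do not know whether maximizing the energy term plus $\lim_r\tilde H_r$ over *all* invariant states on the universal cover also gives $\Phi$. Our truncation uses the decay of the Schmidt coefficients, which we proved only at fixed points. Also, when no best fixed point consists of pure phases, a typical cover can have a smaller growth rate than the average, as happens already in classical spin glasses. A formula for that case is expected to require replica symmetry breaking.
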